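# Two-Sample Tests for Functional Data When the Observation Times Depend on the Curves

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how large a difference between two populations of curves can be hidden by observation times that depend on the curves in an unspecified way. Each subject is measured with error at $\nu$ or more times, drawn conditionally independently from a subject-specific density. The densities are bounded below and uniformly Hölder smooth of known order $\beta$. The curves have known Hölder smoothness $s$, with bounded moments, and the smaller sample has size $n$. For $s<2\beta$, all members of a class of complete-data statistics, which includes Cramér–von Mises and bounded-kernel statistics, can be reproduced to first order if and only if $\nu/n^{1/(4s+4\beta)}\to\infty$. For $s>2\beta$ a larger power of $n$ is necessary. For $s\le\beta$, and $\nu$ at least a fixed power of $n$, we obtain the minimax separation rate, up to constants, in an $L_2$ distance between characteristic functionals. Its exponent has infinitely many phase transitions. The lower bounds come from sampling schemes that conceal a constant shift of a whole population without altering the distribution of the observation times.

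*Key words and phrases:* Bootstrap, Cramér–von Mises test, informative observation times, longitudinal data, minimax rate, phase transition.

## 1. Introduction

A statistician who compares two populations of curves sees only a list of noisy readings for each subject. In longitudinal work the times of those readings are seldom under experimental control: a patient may, for instance, attend a clinic more often when unwell. Patterns of attendance can then create an apparent difference between populations, or cancel a real one. This paper is about the size of that effect, and the number of readings needed to remove it.

Hall and Van Keilegom (2007) drew attention to the masking of distributional differences by observation schemes. They gave each subject its own density of observation times, but required the times to be independent of the curves. They considered curves with four derivatives and densities with two. Their sufficient condition for a Cramér–von Mises test on smoothed data to behave as if the curves were known is $\nu\ge n^c$ for some $c>5/8$, where $\nu$ is the number of readings per curve and $n$ is the sample size.

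We drop the independence assumption and put no model in its place. The density of a subject's times may depend arbitrarily on the whole curve, on other latent variables and on the population. We retain smoothness of order $s$ for the curves, with moment bounds, and smoothness of order $\beta$ and positivity for the densities. We also retain conditional independence of the readings within a subject.

Our first conclusion is that, for $s<2\beta$, the data can be pre-processed subject by subject so that bootstrap tests have the first-order behaviour of their complete-data versions, provided $\nu/n^{1/(4s+4\beta)}\to\infty$. No method does this for our whole class of statistics under a weaker condition. With the smoothness assumed by Hall and Van Keilegom, $\nu\ge n^c$ suffices for every $c>1/24$, and $\nu\asymp n^{1/24}$ does not.

Our second conclusion concerns sparser data. If $s\le\beta$ and $\nu$ is at least a fixed power of $n$, the smallest distance between characteristic functionals that can be reliably detected is of order
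$$
n^{-1/2}+\max_{k\ge1}\,(n\nu^{k+1})^{-(s+k\beta)/(2s+2k\beta+k)} .
$$
The $k$th term corresponds to a distortion which, to leading order, is visible only where one subject has $k+1$ readings close together. As sampling becomes sparser, ever larger clusters determine the rate.

For times independent of the curves, transitions between sparse and dense sampling in estimation problems were described by Cai and Yuan (2011) and Zhang and Wang (2016). Under the same assumption, Wynne and Duncan (2022) test equality of laws using reconstructed curves, Zhu and Wang (2022) test equality of pointwise marginal laws, and Zhou, Yang and Yao (2025) test equality of covariances. Dependent times are commonly handled in one of two ways. One assumes that the observed history explains the dependence (Lin, Scharfstein and Rosenheck (2004), Sang, Kong and Yang (2022)). The other uses a joint Gaussian model for the curve and the log-intensity (Diggle, Menezes and Su (2010), Xu, Zhang, Li and Guan (2022)). We use neither assumption.

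The closest technical work is that of Robins, Li, Tchetgen and van der Vaart (2008) and Robins, Tchetgen Tchetgen, Li and van der Vaart (2009), on functionals of a single regression sample. From it we take truncated higher-order bias corrections, and lower bounds built from correlated local perturbations. Putting $n=k=1$ in the maximand above gives their nonparametric rate. Aronow and Lopatto (2026) treat the related problem of variance estimation under a rough design. We also use moment matching (Lepski, Nemirovski and Spokoiny (1999)), Taylor expansion about a pilot estimator (Nemirovski (2000)) and multilevel telescoping (Giles (2008)).

## 2. Statement of Problem and Methodology

### 2.1. The data and the hypothesis

There are $m+n$ independent subjects, with $m\ge n$. The latent variables of subject $i$ include a curve $X_i$ on $\mathcal I=[0,1]$, a probability density $f_i$ on $\mathcal I$, and a count $\nu_i\ge\nu$. Conditional on the latent variables, the observed pairs $(S_{ij},U_{ij})$, $1\le j\le\nu_i$, are independent and identically distributed, with
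$$
S_{ij}\sim f_i,\qquad E(U_{ij}\mid S_{ij})=X_i(S_{ij}),\qquad \operatorname{var}(U_{ij}\mid S_{ij})\le\sigma^2. \tag{2.1}
$$
Data recorded in time order should first be randomly permuted. The first $m$ curves have law $P$, the last $n$ have law $Q$, and the null hypothesis is $P=Q$.

Write $\|\cdot\|_{(a)}$ for the Hölder norm of order $a$. We assume that the moments of $\|X_i\|_{(s)}$ are bounded, and that $f_i$ lies in the class $\mathcal F$ of densities with $\|f\|_{(\beta)}\le L$ and $f\ge1/L$. The dependence among the curve, the density, the count and the error law is otherwise arbitrary, and may change with $i$. Any joint law of this kind is called a *configuration*. Throughout, $\langle x,z\rangle=\int_{\mathcal I}xz$ and
$$
a_k=s+k\beta .
$$

### 2.2. Test statistics

Let $\Phi$ be a bounded continuous map from $C(\mathcal I)$ to a real separable Hilbert space. With complete data one could use
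$$
\overline T=\Big\|\frac1m\sum_{i\le m}\Phi(X_i)-\frac1n\sum_{i>m}\Phi(X_i)\Big\|^2. \tag{2.2}
$$
This form includes the maximum mean discrepancy statistic for any bounded continuous positive definite kernel.

It also includes the Cramér–von Mises statistic of Hall and Van Keilegom (2007), for which $\Phi(x)$ is the function $z\mapsto I(x\le z)$ in $L_2(\mu)$. Suppose that $\mu$ is the law of a continuous process $M$ containing an independent, continuously distributed additive constant. Their cosine construction has this property when its coefficients are continuously distributed. Then $\Phi$ is continuous, because
$$
\|\Phi(x)-\Phi(x')\|^2\le\Pr\{|\min(M-x)|\le\|x-x'\|_\infty\}
$$
and $\min(M-x)$ has no atoms.

We define $\widehat T$ by substituting, for each $\Phi(X_i)$ in (2.2), an estimator $\widehat\Phi_i$ computed from subject $i$ alone. Its variance will be reduced by averaging over subjects, so the construction concentrates on bias.

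### 2.3. Methodology for linear functionals

Fix a subject and drop the index $i$. The constants $K$, $\tau$ and $c_1$ used below are specified in Section 4.2. From $\nu$ of the observations form $1+K(K+1)$ disjoint blocks of common size $N\asymp\nu$. One block provides crude pilot estimators $\tilde f\in\mathcal F$ and $\widetilde X$, described in Section 5.1.

Put $\eta=f/\tilde f-1$ and $y=X(1+\eta)$. When $\|\eta\|_\infty<1$ we have $\langle X,z\rangle=\sum_{k\ge0}\langle y,(-\eta)^kz\rangle$. Further blocks, labelled $0,\dots,K$, give unbiased estimators of $y$ and $\eta$ in the form of signed measures:
$$
\langle\hat y,g\rangle=\frac1N\sum_{\text{block }0}\frac{U\,g(S)}{\tilde f(S)},\qquad
\langle\hat\eta_l,g\rangle=\frac1N\sum_{\text{block }l}\frac{g(S)}{\tilde f(S)}-\int g\quad(1\le l\le K).
$$

For real $J\ge0$, let $\Pi_J$ be the orthogonal projection onto functions that are polynomials of degree less than $\lceil\max(s,\beta)\rceil$ on each dyadic interval of length $2^{-\lfloor J\rfloor}$. Put $\Pi_J=0$ for $J<0$, and $D_q=\Pi_q-\Pi_{q-1}$ for integers $q\ge0$. These operators act on measures through their kernels.

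Let $B\ge0$, and let $j=(j_1,\dots,j_k)$ be a vector of nonnegative integers with $1\le k\le K$. Write $|j|=\sum_lj_l$ and $j^-=(j_1,\dots,j_{k-1})$, and put
$$
\Delta(j)=\max_l|j_l-B/a_k|,\qquad J(j)=\{B+\tau\Delta(j)-\beta|j|\}/s .
$$
For $z\in C(\mathcal I)$, our estimator of $\langle X,z\rangle$ is $\hat\theta(B)$, where
$$
\hat w_\emptyset=z,\qquad \hat w_j=-\Pi_{J(j)}\big(\hat w_{j^-}\,D_{j_k}\hat\eta_k\big),\qquad
\hat\theta(B)=\sum_j\langle\hat y,\hat w_j\rangle. \tag{2.3}
$$
The sum is over vectors of lengths $0,\dots,K$, and has finitely many nonzero terms. The quantity $\tau\Delta(j)$ is included to avoid logarithmic losses.

### 2.4. Methodology for nonlinear functionals

Given a target bias $b\le1$, put $B_0=\lfloor c_1\log_2\nu\rfloor$, $B=\max\{B_0,\lfloor\log_2(1/b)\rfloor\}$ and $\tilde\theta=\langle\widetilde X,z\rangle$. Define
$$
Y_0=\hat\theta(B_0)-\tilde\theta,\qquad Y_q=\hat\theta(B_0+q)-\hat\theta(B_0+q-1)\quad(q\ge1).
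$$
Compute $K$ copies $Y^{(1)},\dots,Y^{(K)}$ of this sequence, using the same pilot and disjoint sets of $K+1$ blocks. We estimate $e^{\mathrm i\langle X,z\rangle}$ by
$$
\hat e(z)=e^{\mathrm i\tilde\theta}\Big(1+\sum_{r=1}^K\frac{\mathrm i^r}{r!}Z_r\Big),\qquad
Z_r=\sum_{q_1+\dots+q_r\le B-B_0}\ \prod_{l=1}^rY^{(l)}_{q_l}. \tag{2.4}
$$

Finally, approximate $\Phi$ by a finite linear combination $\Phi_p$, with Hilbert-space coefficients, of functions $\cos\langle x,z\rangle$ and $\sin\langle x,z\rangle$; see Section 5.6. Replacing these functions by the real and imaginary parts of $\hat e(z)$ gives $\widehat\Phi$.

### 2.5. Bootstrap calibration

Draw samples of sizes $m$ and $n$, with replacement, from the pooled values $\widehat\Phi_1,\dots,\widehat\Phi_{m+n}$, and let $\widehat T^*$ be the resulting version of $\widehat T$. The test rejects when $\widehat T$ exceeds the conditional $1-\alpha$ quantile of $\widehat T^*$. Let $\overline T^*$ denote the statistic obtained from the $\Phi(X_i)$ with the same resampled indices.

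## 3. Theoretical Properties

### 3.1. Overview

Section 3.2 bounds the bias and variance of (2.4), and Section 3.3 constructs differences that no test can find. The two results are matched in Section 3.4, which gives the separation rate, and in Section 3.5, which gives the critical number of readings. The smoothness, positivity and moment conditions of Section 2.1 are collected as assumption A.1 in Section 4. Proofs are in Section 5. Define
$$
\varepsilon_k=(n\nu^{k+1})^{-a_k/(2a_k+k)},\qquad
\varepsilon=n^{-1/2}+\sup_{k\ge1}\varepsilon_k,\qquad
\kappa_k=\frac{k}{2(k+1)a_k}.
$$
Then $\varepsilon_k\le n^{-1/2}$ if and only if $\nu\ge n^{\kappa_k}$. Note that $\kappa_1=1/(4s+4\beta)$.

### 3.2. Accuracy of the pre-processing step

Call $k\ge1$ *regular* if $(k-1)s<k\beta$. For regular $k$ put $u_k=k/a_k$. For other $k$, let $u_k$ be any fixed number greater than $(k-1)/(k\beta)$.

**Theorem 1.** *Consider one subject satisfying (2.1), with $f\in\mathcal F$ and $\|X\|_{(s)}<\infty$, and condition on its latent variables. Fix $A\ge1$ and choose the tuning constants as in Section 4.2. Put $R=(1+\|z\|_\infty)(1+\|X\|_{(s)})^2$. For all large $\nu$, all $b\in[\nu^{-A},1]$ and all $z\in C(\mathcal I)$,*
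$$
\big|E\hat e(z)-e^{\mathrm i\langle X,z\rangle}\big|\le CR^{K+1}b,
$$
$$
E\big|\hat e(z)-e^{\mathrm i\langle X,z\rangle}\big|^2\le CR^{2K}\Big(\nu^{-2c_1}+\sum_{k=1}^K\nu^{-(k+1)}b^{-u_k}\Big).
$$
*The constant $C$, and the meaning of "large", depend only on $s,\beta,L,\sigma,A$ and the $u_k$.*

### 3.3. Differences that can be masked

**Theorem 2.** *Fix $s,\beta,\sigma>0$, $L>1$ and $k\ge1$. There are $c,C>0$ such that the following holds for all large $n$, whenever $\varepsilon_k\ge(n\nu)^{-1/2}$ and $0<b\le c\,\varepsilon_k$.*

*There is a random function $\chi$ with $\|\chi\|_{(s)}\le1/4$ and $\|\chi\|_\infty\le\varepsilon_k^{s/a_k}$. For any random continuous function $X^0$, independent of $\chi$, there are two ways of generating a subject, each with exactly $\nu$ readings, $f\in\mathcal F$ and independent $N(0,\sigma^2)$ errors, such that:*

*(a) in the first, the curve is $X^0+\chi$ and $f$ is independent of it;*

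*(b) in the second, the curve is $X^0+\chi'$, where $\chi'$ is independent of $X^0$ and distributed as $\chi+b$, and $f$ has the same marginal law as in (a);*

*(c) the total variation distance between the two laws of the data from $n$ independent subjects is at most $Cb/\varepsilon_k+2ne^{-\nu/4}$, even if every subject's $X^0$ is disclosed.*

Thus an entire population can be shifted with almost no effect on the data. Comparing the observation times of the two groups gives no warning, since their distributions are identical.

### 3.4. Minimax separation rate

Let $\mu_0$ be a probability measure with full support on $C(\mathcal I)$, under which $\|z\|_\infty$ has all moments finite. Define
$$
d(P,Q)^2=\int\big|E_Pe^{\mathrm i\langle X,z\rangle}-E_Qe^{\mathrm i\langle X,z\rangle}\big|^2\mu_0(dz).
$$
This is a metric on laws. For centred Gaussian $\mu_0$ it is a Gaussian-kernel maximum mean discrepancy.

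Fix $\alpha\in(0,1/2)$. Let $\varepsilon^*$ be the infimum of those $r$ for which some test has size at most $\alpha$ over all null configurations, and power at least $1-\alpha$ over all configurations with $d(P,Q)\ge r$.

**Theorem 3.** *Assume A.1, that $s\le\beta$, and that $\nu\ge n^\kappa$ for some fixed $\kappa>0$. Then $\varepsilon^*\asymp\varepsilon$ as $n\to\infty$.*

When $\nu\asymp n^\kappa$ the rate is $n^{-e(\kappa)}$, where
$$
e(\kappa)=\min\Big[\frac12,\ \min_{k\ge1}\frac{\{1+(k+1)\kappa\}\,a_k}{2a_k+k}\Big].
$$
Since $a_k/(2a_k+k)$ decreases strictly to $\beta/(2\beta+1)$, the minimising $k$ diverges as $\kappa\downarrow0$. Hence $e$ has infinitely many linear pieces. For $s=\beta=1$ the first four are as follows.

| $\kappa$ | $[1/8,\infty)$ | $[1/13,1/8]$ | $[1/29,1/13]$ | $[1/51,1/29]$ |
|---|---|---|---|---|
| $e(\kappa)$ | $1/2$ | $2(1+2\kappa)/5$ | $3(1+3\kappa)/8$ | $4(1+4\kappa)/11$ |

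### 3.5. Necessary and sufficient conditions for $\widehat T$ to match $\overline T$

Let $H(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. The property we seek is
$$
\sup\frac{E\big(\widehat T^{1/2}-\overline T^{1/2}\big)^2}{n^{-1}+H(P,Q)^2}\to0, \tag{3.1}
$$
where the supremum is over all configurations. Under the null hypothesis, and under local alternatives with $H(P,Q)=O(n^{-1/2})$, it implies that $n(\widehat T-\overline T)\to0$ in probability.

**Theorem 4.** *Assume A.1, and let $\nu=\nu(n)$.*

*(i) Suppose $s<2\beta$ and $\nu/n^{1/(4s+4\beta)}\to\infty$. For every bounded continuous $\Phi$ there are deterministic choices of $b$ and $\Phi_p$ for which the statistic of Section 2 satisfies (3.1). Moreover, $nE\{(\widehat T^*)^{1/2}-(\overline T^*)^{1/2}\}^2\to0$ uniformly over configurations.*

*(ii) Let $s,\beta>0$ be arbitrary, and suppose that for some $k\ge1$ the ratio $\nu/n^{\kappa_k}$ does not tend to infinity. Then no statistic computed from the discrete data satisfies (3.1) when $\Phi(x)$ is $\int x$ truncated to $[-1,1]$.*

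To see what (i) means for testing, let $H(P,Q)=O(n^{-1/2})$. Suppose that $n\overline T$ has a continuous limit law, and that the bootstrap law of $n\overline T^*$ converges in probability to a fixed law with a unique $1-\alpha$ quantile. These are the usual complete-data properties; see Hall and Van Keilegom (2007, Section 3.4). By (i), both rescaled critical points converge to that quantile. The two tests therefore reach the same decision with probability tending to one, and so have the same asymptotic level and local power.

If $s>2\beta$ then $\kappa_2>\kappa_1$, so (ii) shows that the exponent $1/(4s+4\beta)$ is no longer adequate. If $s=2\beta$ we may apply (i) with a slightly smaller $s$, and so $\nu\ge n^c$ suffices for each $c>\kappa_1$. Conditions (5.9) and (5.10) of Hall and Van Keilegom correspond to $s=4$ and $\beta=2$, which gives the exponent $1/24$.

We do not determine the threshold for $s>2\beta$, or the full separation rate for $s>\beta$.

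## 4. Assumptions for Section 3

### 4.1. Conditions on the data

For $a>0$ and $r=\lceil a\rceil-1$, put
$$
\|g\|_{(a)}=\max_{0\le l\le r}\|g^{(l)}\|_\infty+\sup_{t\ne t'}\frac{|g^{(r)}(t)-g^{(r)}(t')|}{|t-t'|^{a-r}}.
$$
Assumption A.1 consists of the following, for fixed constants $s,\beta,\sigma>0$, $L>1$ and $L_1,L_2,\ldots\ge1$:

- the subjects are independent, $m\ge n$, and each subject has at least $\nu$ conditionally independent and identically distributed readings satisfying (2.1);
- $f_i\in\mathcal F$ almost surely, for every $i$;
- $E\|X_i\|_{(s)}^r\le L_r$ for all $i$ and all integers $r\ge1$.

Gaussian curves are allowed, and the errors may be heteroscedastic or discrete. Times generated by Cox processes with intensities proportional to the $f_i$ are covered, except on the event that some count falls below $\nu$. That event has probability at most $(m+n)e^{-\nu/4}$ if all conditional mean counts are at least $2\nu$. Schemes in which the error in one reading affects the time of the next are not covered.

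### 4.2. Tuning constants

Given $A\ge1$, put
$$
c_0=\min(s,\beta,1)/5,\qquad K=\lceil A/c_0\rceil,\qquad c_1=\min(c_0,1/u_1,\dots,1/u_K).
$$
The constant $\tau\in(0,\beta/2]$ must meet the three smallness requirements in Step 3 of Section 5.2. The procedure uses $s$, $\beta$ and $L$. It is designed to attain the asymptotic bounds, and we make no claim about its performance in small samples.

## 5. Proofs

Constants $C$ and $c$ may change from line to line. In Sections 5.1–5.3 we condition on one subject's latent variables, and put $\delta=\nu^{-c_0}$.

### 5.1. Pilot estimators

Divide $\mathcal I$ into $\lceil\nu^{1/2}\rceil$ equal bins, and the pilot block into $\lceil\log^2\nu\rceil$ groups of equal size. On a bin $I'$, let $f^\circ$ and $g^\circ$ be the medians of the group averages of $I(S\in I')/|I'|$ and $U\,I(S\in I')/|I'|$, respectively. Let $\tilde f$ be the element closest to $f^\circ$, in supremum norm, of a finite $\nu^{-1}$-net of $\mathcal F$. Let $\widetilde X$ be $g^\circ/\tilde f$ truncated to $[-\nu,\nu]$.

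Each group average has standard deviation $O(\nu^{-1/4}\log\nu)$. The functions $f$ and $Xf$ oscillate by $O(\nu^{-\min(s,\beta,1)/2})$ on a bin. In the case of $Xf$, both bounds carry a factor $1+\|X\|_{(s)}$. By Chebyshev's and Hoeffding's inequalities, a median lies within two standard deviations of the corresponding mean, except with probability $\exp(-\tfrac18\log^2\nu)$. Truncation adds an error of at most $(\|X\|_\infty-\nu)_+\le\|X\|_\infty^2/\nu$. Therefore the event
$$
\|\tilde f-f\|_\infty\le\delta,\qquad\|\widetilde X-X\|_\infty\le\delta(1+\|X\|_{(s)})^2 \tag{5.1}
$$
fails with probability smaller than every fixed power of $\nu^{-1}$.

### 5.2. Linear functionals

Put $u_0=0$ and $V(B)=\sum_{k=0}^K\nu^{-(k+1)}2^{u_kB}$.

**Lemma 1.** *Conditional on a pilot satisfying (5.1), and for $0\le B\le A\log_2\nu$,*
$$
|E\hat\theta(B)-\langle X,z\rangle|\le CR\,2^{-B},\qquad \operatorname{var}\hat\theta(B)\le CR^2V(B).
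$$

**Proof.** The estimator is linear in $z$ and in the readings, so we may assume $\|z\|_\infty\le1$ and $\|X\|_{(s)}\le1$.

The kernel of $\Pi_J$ is bounded by $C2^J$, and vanishes unless its arguments share a dyadic interval of length $2^{-\lfloor J\rfloor}$. The rank of $\Pi_J$ is at most $C2^J$. Taylor's theorem gives $\|g-\Pi_Jg\|_\infty\le C2^{-aJ}\|g\|_{(a)}$ for $a\le\max(s,\beta)$ and $J\ge0$, and this bound is trivial for $J<0$. Since $\|\eta\|_{(\beta)}\le C$ and $\|\eta\|_\infty\le L\delta$, it follows that
$$
\|D_q\eta\|_\infty\le C\min(\delta,2^{-\beta q}),\qquad \sum_q\|D_qy\|_\infty\le C. \tag{5.2}
$$
The errors $e_0=\hat y-y$ and $e_l=\hat\eta_l-\eta$ are independent and centred, and
$$
E\langle e_l,g\rangle^2\le C\|g\|_2^2/N,\qquad \sup_tE\{(D_qe_l)(t)\}^2\le C2^q/N. \tag{5.3}
$$

Call $j$ *active* if $J(j)\ge0$; otherwise $\hat w_j=0$. Because $\tau\le\beta/2$ and $\Delta(j)\le\max(|j|,B/\beta)$, an active $j$ satisfies
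$$
|j|\le3B/\beta,\qquad sJ(j)+\beta|j|\le(1+3\tau/\beta)B. \tag{5.4}
$$
In particular, there are $O\{(1+B)^K\}$ active vectors.

*Step 1: bias.* Define $w_j$ as in (2.3), with $\eta$ in place of each $\hat\eta_l$. Let $W_k$ be the sum of the $w_j$ of length $k$. By independence, $E\hat\theta(B)=\sum_{k=0}^K\langle X(1+\eta),W_k\rangle$. Since $W_0=z$,
$$
E\hat\theta(B)-\langle X,z\rangle=\sum_{k=1}^K\langle X,W_k+\eta W_{k-1}\rangle+\langle X,\eta W_K\rangle .
$$
Expanding $\eta=\sum_qD_q\eta$ gives
$$
\langle X,W_k+\eta W_{k-1}\rangle=\sum_{j\text{ of length }k}\big\langle X-\Pi_{J(j)}X,\ w_{j^-}D_{j_k}\eta\big\rangle .
$$
The $j$th term is bounded in absolute value by $C2^{-sJ(j)-\beta|j|}=C2^{-B-\tau\Delta(j)}$, and $\sum_j2^{-\tau\Delta(j)}\le C$. Also, $|\langle X,\eta W_K\rangle|\le C\delta^{K+1}(1+B)^K\le C2^{-B}$, since $\delta^K\le\nu^{-A}$. This proves the bias bound.

*Step 2: size of the weights.* Fix an active $j$ of length $k$, and put $J_l=J(j_1,\dots,j_l)$. Expand $\hat w_j=\sum_{\mathcal A}w_{j,\mathcal A}$ over subsets $\mathcal A$ of $\{1,\dots,k\}$, where
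$$
w_{j,\mathcal A}=T_k\cdots T_1z,\qquad T_lg=-\Pi_{J_l}(\zeta_lg).
$$
Here $\zeta_l=D_{j_l}e_l$ for $l\in\mathcal A$, and $\zeta_l=D_{j_l}\eta$ otherwise.

Let $r=|\mathcal A|$. Take the $r+1$ numbers $J(j)$ and $j_l$, $l\in\mathcal A$, and let $\omega(j,\mathcal A)$ be their sum minus their maximum. We claim that
$$
E\|w_{j,\mathcal A}\|_2^2\le C\delta^{2(k-r)}N^{-r}2^{\omega(j,\mathcal A)}. \tag{5.5}
$$

Put $\rho_l=\sup_tE\zeta_l(t)^2$. This is at most $C2^{j_l}/N$ for $l\in\mathcal A$, and at most $C\delta^2$ otherwise. If $g$ is independent of $\zeta_l$, then
$$
\sup_tE\{(T_lg)(t)\}^2\le C\rho_l\sup_tEg(t)^2,\qquad E\|T_l^*g\|_2^2\le\rho_lE\|g\|_2^2. \tag{5.6}
$$
The first inequality follows from Minkowski's inequality and the kernel bound. The second follows from $T_l^*g=-\zeta_l\Pi_{J_l}g$. Iterating the first proves (5.5) when $J(j)$ is the largest of the $r+1$ numbers.

Otherwise, let $j_l$ be the largest, where $l\in\mathcal A$, and put $g=T_{l-1}\cdots T_1z$. For $\phi$ in an orthonormal basis of the range of $\Pi_{J(j)}$, put $\phi'=\Pi_{J_l}T_{l+1}^*\cdots T_k^*\phi$. Then
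$$
\langle w_{j,\mathcal A},\phi\rangle=-\langle e_l,D_{j_l}(g\phi')\rangle ,
$$
and $e_l$, $g$ and $\phi'$ are independent. By (5.3) and (5.6), the mean square of this quantity is at most $CN^{-1}\prod_{l'\ne l}\rho_{l'}$. Summing over the $O(2^{J(j)})$ basis functions proves (5.5).

*Step 3: summation.* We show that
$$
\sum_j\big(N^{-1}E\|\hat w_j\|_2^2\big)^{1/2}\le CV(B)^{1/2}. \tag{5.7}
$$
The term $j=\emptyset$ is immediate. For other $j$, and $r\ge1$, let $M$ be the largest of the $r+1$ numbers above, and put $B'=sJ(j)+\beta\sum_{l\in\mathcal A}j_l$. Direct calculation gives
$$
\frac r{a_r}B'-\omega(j,\mathcal A)=\frac{r\beta-(r-1)s}{a_r}\{M-J(j)\}+\frac s{a_r}\sum_{l\in\mathcal A}(M-j_l). \tag{5.8}
$$
For regular $r$ it follows that $\omega\le(r/a_r)B'$. For other $r$ we have $(r-1)s\ge r\beta$, so
$$
\omega\le J(j)+\frac{r-1}r\sum_{l\in\mathcal A}j_l\le\frac{r-1}{r\beta}B'. \tag{5.9}
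$$
In both cases the coefficient of $B'$ is at most $\min(u_r,1/\beta)$. By (5.4), $\omega\le u_rB+3\tau B/\beta^2$. This also holds for $r=0$, where $\omega=0$.

There are three kinds of terms.

First, suppose $r<k$. Require $3\tau A/\beta^2\le c_0$. Then $2^\omega\le2^{u_rB}/\delta$, and (5.5) gives $N^{-1}E\|w_{j,\mathcal A}\|_2^2\le C\delta V(B)$. There are $O(\log^K\nu)$ such terms, so together they contribute $O\{V(B)^{1/2}\}$ to (5.7).

Second, suppose $r=k$ is not regular. Require $(1+3\tau/\beta)(k-1)/(k\beta)<u_k$ for each such $k\le K$. By (5.4) and (5.9), $\omega\le(u_k-c)B$. The factor $2^{-cB/2}$ absorbs the number of active vectors.

Third, suppose $r=k$ is regular. Now $B'=B+\tau\Delta(j)$, and $B'/a_k$ is a weighted average of the $k+1$ numbers. If $M_0$ is the smallest of them, then $\Delta(j)\le M-M_0+\tau\Delta(j)/a_k$, and so $M-M_0\ge\Delta(j)/2$. Both coefficients on the right of (5.8) are positive. Hence, for a constant $c>0$ that does not depend on $\tau$,
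$$
\omega\le u_kB+(\tau u_k-c)\Delta(j).
$$
Require $\tau u_k\le c/2$. Then $\sum_j2^{\omega/2}\le C2^{u_kB/2}$, and (5.7) follows.

*Step 4: variance.* Let $\bar T_l$ denote $T_l$ with $\zeta_l=D_{j_l}\eta$. Replacing estimated factors by their means, one at a time, gives
$$
\langle\hat y,\hat w_j\rangle-\langle y,w_j\rangle
=\langle e_0,\hat w_j\rangle-\sum_{l=1}^k\big\langle e_l,D_{j_l}(y_{j,l}\,\hat w_{(j_1,\dots,j_{l-1})})\big\rangle .
$$
Here $y_{j,l}=\Pi_{J_l}\bar T_{l+1}^*\cdots\bar T_k^*y$ is nonrandom, and $\|y_{j,l}\|_\infty\le C\delta^{k-l}$.

By (5.3) and (5.7), the sum over $j$ of the terms in $e_0$ has root mean square $O\{V(B)^{1/2}\}$. Each term with $l<k$ has root mean square $O\{\delta V(B)^{1/2}\}$, and only $O(\log^K\nu)$ of these terms are nonzero.

For $l=k$, fix $j^-$ and sum over $j_k$. The result is $-\langle e_k,G\rangle$, where
$$
G=\sum_{j_k}D_{j_k}\big(\hat w_{j^-}\Pi_{J(j)}y\big)
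=\sum_{q\ge0}\Big(\sum_{j_k:\,J(j)\ge q}D_{j_k}\Big)\big(\hat w_{j^-}D_qy\big).
$$
The operator in large parentheses is an orthogonal projection, so $\|G\|_2\le C\|\hat w_{j^-}\|_2$ by (5.2). Since $G$ is independent of $e_k$, summing over $j^-$ and using (5.3) and (5.7) completes the proof. $\square$

### 5.3. Proof of Theorem 1

Condition first on a pilot satisfying (5.1). Put $\theta=\langle X,z\rangle$, $\delta_1=\nu^{-c_1}$, $q_*=B-B_0$ and $G(q)=\delta_1^2+V(B_0+q)$. We have $|\theta-\tilde\theta|\le R\delta$. Lemma 1 gives, for $0\le q\le q_*$,
$$
|EY_q|\le CR\delta_12^{-q},\qquad EY_q^2\le CR^2G(q).
$$
The choice of $c_1$ ensures that $V(B_0)\le C/\nu$, and so $G(0)\le C\delta_1^2$. The function $G$ is increasing and, being a sum of exponentials, log-convex. Therefore
$$
\prod_{l=1}^rG(q_l)\le G(0)^{r-1}G(q_*)\qquad\text{whenever }\sum_lq_l\le q_*.
$$

Since $Z_1=\hat\theta(B)-\tilde\theta$, Lemma 1 gives the case $r=1$ of
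$$
|EZ_r-(\theta-\tilde\theta)^r|\le CR^r2^{-B},\qquad EZ_r^2\le CR^{2r}G(q_*). \tag{5.10}
$$
For $r\ge2$, independence and Minkowski's inequality give
$$
(EZ_r^2)^{1/2}\le CR^r(q_*+1)^r\delta_1^{r-1}G(q_*)^{1/2}.
$$
To treat the bias, write $\theta-\tilde\theta=\sum_{q=0}^{q_*+1}d_q$, where $d_q=EY_q$ for $q\le q_*$ and $d_{q_*+1}=\theta-E\hat\theta(B)$. Then $|d_q|\le CR\delta_12^{-q}$ for all these $q$. The difference $(\theta-\tilde\theta)^r-EZ_r$ is the sum of the products $\prod_ld_{q_l}$ with $\sum_lq_l>q_*$. Its absolute value is thus at most $CR^r(q_*+2)^r\delta_1^{r-1}2^{-B}$. Since $q_*=O(\log\nu)$, (5.10) holds for all $r\le K$.

The remainder after $K$ terms in the Taylor expansion of $e^{\mathrm i\theta}$ about $\tilde\theta$ is at most $(R\delta)^{K+1}\le R^{K+1}b$. Also, $2^{-B}\le2b$, $|e^{\mathrm i\theta}-e^{\mathrm i\tilde\theta}|\le R\delta_1$, and
$$
G(q_*)\le C\nu^{-2c_1}+\sum_{k=1}^K\nu^{-(k+1)}b^{-u_k}.
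$$
Both bounds of the theorem now follow, conditionally on such a pilot.

For an arbitrary pilot we still have $\tilde f\ge1/L$ and $|\widetilde X|\le\nu$. All resolution levels are $O(\log\nu)$, by (5.4). Hence $\hat e(z)$ is a sum of at most $\nu^C$ terms. Each is a product of at most $K$ distinct readings, multiplied by a coefficient that depends on the pilot and the times and is bounded by $\nu^C(1+\|z\|_\infty)^K$. The conditional second moment of $\hat e(z)$ is therefore at most $\nu^CR^{2K}$. By Section 5.1, pilots violating (5.1) contribute negligibly to both bounds. $\square$

### 5.4. Proof of Theorem 2

*Step 1: curves and intensities.* Put $h_*=\varepsilon_k^{1/a_k}$, so that $n\nu^{k+1}h_*^{2a_k+k}=1$. Then $(\nu h_*)^k=1/(n\nu\varepsilon_k^2)\le1$. Choose $h\in[h_*/2,h_*]$ with $1/h$ an integer. Thus $\nu h\le1$, and $h\to0$ as $n\to\infty$.

Regard $\mathcal I$ as a circle, and consider the cells $[jh/2,\,jh/2+h)$ for $0\le j<2/h$. The even cells partition the circle, and so do the odd cells. Take infinitely differentiable functions $\psi,\varpi:\mathbb R\to[0,1]$, supported in $(0,1)$, such that $\psi=1$ on the support of $\varpi$ and $\sum_{j\in\mathbb Z}\varpi(t-j/2)=1$. Let $\psi_j$ and $\varpi_j$ be their rescalings to cell $j$.

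Attach to the cells independent pairs $(\xi_j,v_j)\in[-2,2]\times\{0,\dots,k\}$, independent of $X^0$, and put
$$
\chi=\gamma h^s\sum_j\xi_j\varpi_j,\qquad \Lambda=\prod_j(1+gv_j\psi_j),\qquad f=\Lambda\Big/\!\int\Lambda .
$$
Here $g=\gamma_0h^\beta$ and $0<\gamma\le\gamma_0\le1$. We have $\|\chi\|_{(s)}\le C\gamma_0$ and $\|\Lambda-1\|_{(\beta)}\le C\gamma_0$. Fix $\gamma_0$ so small that $\|\chi\|_{(s)}\le1/4$ and $f\in\mathcal F$.

*Step 2: two laws for $(\xi,v)$.* Under rule 0, $\xi$ is uniform on $[-1,1]$, and $v$ is independent of $\xi$ and uniform on $\{0,\dots,k\}$. Write $E_0$ for the corresponding expectation. Put
$$
\pi_v=\frac{(-1)^v}{1+gv}\binom kv,\qquad
\varsigma=\sum_{v=0}^k\pi_v=\frac{k!\,g^k}{\prod_{v=1}^k(1+gv)}\asymp h^{k\beta}.
$$
For $\lambda\in(0,1]$ and a polynomial $G$, let
$$
\ell(G)=\int_0^1E_0G'(\xi+t\lambda\varsigma)\,dt,\qquad\text{so that}\qquad E_0G(\xi+\lambda\varsigma)-E_0G(\xi)=\lambda\varsigma\,\ell(G).
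$$

Fix an integer $M\ge1$ with $2(M+1)s\ge2a_k+k+1$. By the Riesz representation in a finite-dimensional space, there is a polynomial $q$ of degree at most $M$ such that
$$
E_0\{q(\xi)G(\xi+\lambda\varsigma)\}=\ell(G)
$$
for all $G$ of degree at most $M$. Its coefficients are continuous in $\lambda\varsigma\in[0,1]$, and hence bounded. Taking $G=1$ shows that $E_0q(\xi)=0$.

Put $p_v=\lambda\{(k+1)\pi_v-\varsigma\}q$, and fix $\lambda$, independently of $h$, so that $|p_v|\le1$ on $[-1,1]$. Under rule 1, draw $(\xi',v)$ with density $1+p_v(\xi')$ relative to rule 0, and set $\xi=\xi'+\lambda\varsigma$. Because $\sum_vp_v=0$ and $E_0q(\xi)=0$, both $\xi'$ and $v$ remain uniform. For any polynomials $G_0,\dots,G_k$ of degree at most $M$, the last two displays give
$$
E_1G_v(\xi)-E_0G_v(\xi)=\lambda\sum_{v=0}^k\pi_v\,\ell(G_v). \tag{5.11}
$$

Using rule 0 in every cell gives (a), with $\|\chi\|_\infty\le h_*^s$. Since $\sum_j\varpi_j=1$, using rule 1 in every cell gives (b), with $b=\gamma\lambda\varsigma h^s\asymp\gamma\varepsilon_k$. Every $b\le c\varepsilon_k$ arises in this way, with $\gamma\le Cb/\varepsilon_k$.

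*Step 3: information in one cell.* Suppose for now that the times form a Poisson process with intensity $2\nu\Lambda$. We pass from rule 0 to rule 1 in two stages, first in the even cells and then in the odd cells. At each stage, disclose $X^0$ and the pairs of the other parity, and subtract their contributions from the readings. The cells being changed then yield conditionally independent data.

Consider one such cell, and drop its index. Its intensity is $2\nu\Lambda_0(1+gv\psi)$, where $\Lambda_0$ is known and $1\le\Lambda_0\le2$. As reference law take a Poisson process with intensity $2\nu\Lambda_0$ and $N(0,\sigma^2)$ readings. The likelihood ratio of $r$ points $(t_i,U_i)$ is
$$
\mathcal L(\xi,v)=e^{-gv\bar\nu}\prod_{i=1}^r\{1+gv\psi(t_i)\}\ \mathcal N(\gamma h^s\xi),
$$
where $\bar\nu=2\nu\int\Lambda_0\psi\le4\nu h$ and
$$
\mathcal N(x)=\exp\Big[\sigma^{-2}\sum_i\{U_i\varpi(t_i)x-\tfrac12\varpi(t_i)^2x^2\}\Big].
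$$

Let $\Gamma$ denote any quantity of the form $C^{r+1}\exp(C\sum_i|U_i|)$. Then $\mathcal L\ge1/\Gamma$, and $|\mathcal N|\le\Gamma$ on the complex unit disc. Let $G$ be the Taylor polynomial of degree $M$ of $\xi\mapsto\mathcal N(\gamma h^s\xi)$ at zero. By Cauchy's estimates, on $[-2,2]$ its error is at most $\Gamma\gamma h^{(M+1)s}$, and $|G'|\le\Gamma\gamma h^s$. Hence (5.11) gives
$$
E_1\mathcal L-E_0\mathcal L=\lambda\,\ell(G)\sum_{v=0}^k\pi_ve^{-gv\bar\nu}\prod_{i=1}^r\{1+gv\psi(t_i)\}+O(\Gamma\gamma h^{(M+1)s}).
$$

If no $t_i$ lies in the support of $\varpi$, then $G$ is constant and $\ell(G)=0$. Otherwise we may suppose that $\psi(t_1)=1$, and the factor $1+gv$ cancels the denominator of $\pi_v$. Up to sign, the sum over $v$ is then the $k$th difference, with step $g$, of
$$
F(x)=e^{-x\bar\nu}\prod_{i=2}^r\{1+x\psi(t_i)\}.
$$
The product has degree at most $r-1$. So in each nonzero term of Leibniz's formula for $F^{(k)}$, at least $(k+1-r)_+$ derivatives fall on the exponential. Thus $|F^{(k)}|\le C^r(\nu h)^{(k+1-r)_+}$ on $[0,kg]$, and
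$$
|E_1\mathcal L-E_0\mathcal L|\le\Gamma\gamma\big\{h^{a_k}(\nu h)^{(k+1-r)_+}+h^{(M+1)s}\big\}.
$$

Under the reference law, $r$ points occur with probability at most $(4\nu h)^r/r!$, and $E(\Gamma^3\mid r)\le C^{r+1}$. Recall that $\nu h\le1$. By the choice of $M$, the chi-squared divergence for the cell is at most
$$
C\gamma^2\sum_{r\ge0}\frac{(C\nu h)^r}{r!}\big\{h^{2a_k}(\nu h)^{2(k+1-r)_+}+h^{2(M+1)s}\big\}\le C\gamma^2h^{2a_k}(\nu h)^{k+1}.
$$

*Step 4: conclusion.* Each stage changes $n/h$ conditionally independent cells. Its Kullback–Leibler divergence is therefore at most $C\gamma^2n\nu^{k+1}h^{2a_k+k}\le C\gamma^2$. Pinsker's inequality and the triangle inequality bound the total variation distance by $C\gamma$.

Since $\Lambda\ge1$, a subject has fewer than $\nu$ points with conditional probability at most $e^{-\nu/4}$. Otherwise, retain $\nu$ randomly chosen points, in random order. Given the latent variables, these are independent draws from $f$ with independent normal errors. Passing to exactly $\nu$ readings therefore adds at most $2ne^{-\nu/4}$ to the distance. This proves (c). $\square$

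### 5.5. Proof of Theorem 3

*Upper bound.* Since $s\le\beta$, every $k$ is regular. Apply Theorem 1 with $b=\varepsilon$ and $A=\max\{1,1/(2\kappa)\}$. The inequality $\varepsilon\ge\varepsilon_k$ is equivalent to $\nu^{-(k+1)}\varepsilon^{-k/a_k}\le n\varepsilon^2$, and also $n\varepsilon^2\ge1$.

Now average over the latent variables, using the moment bounds in A.1. As an estimator of its population's characteristic functional, $\hat e_i(z)$ has bias $O(\varepsilon)$ and variance $O(n\varepsilon^2)$, with constants polynomial in $\|z\|_\infty$. Each group average therefore has mean squared error $O(\varepsilon^2)$ in $L_2(\mu_0)$.

If $\hat d$ is the $L_2(\mu_0)$ distance between the two group averages, then $E\{\hat d-d(P,Q)\}^2\le C\varepsilon^2$. For large $C'$, Markov's inequality shows that rejecting when $\hat d>C'\varepsilon$ gives size at most $\alpha$, and power at least $1-\alpha$ when $d(P,Q)\ge2C'\varepsilon$.

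*Lower bound.* First let all times be uniform and the errors normal. Let each curve be the constant 1 or the constant 0, the former having probability $1/2$ under $P$ and $1/2+cn^{-1/2}$ under $Q$. The Kullback–Leibler divergence from the null configuration is $O(c^2)$, and $d(P,Q)\asymp n^{-1/2}$. Taking $c$ small shows that $\varepsilon^*\ge c'n^{-1/2}$.

Next, $\varepsilon_k\le n^{-k\kappa\beta/(2\beta+1)}$, so only values of $k$ below a fixed bound can have $\varepsilon_k\ge n^{-1/2}$. For such $k$, apply Theorem 2 with $X^0=0$ and $b=c\varepsilon_k$. Generate the first sample as in (a), and the second as in either (a) or (b). Both configurations satisfy A.1. For small $c$ and large $n$ their total variation distance is less than $1-2\alpha$, so no test has both errors at most $\alpha$. In the second configuration,
$$
d(P,Q)^2=\int\big|Ee^{\mathrm i\langle\chi,z\rangle}\big|^2\,\big|e^{\mathrm ib\int z}-1\big|^2\mu_0(dz).
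$$
For large $n$ the integrand is at least $b^2/8$ on $\{\|z\|_\infty\le2,\ \int z\ge1/2\}$, a set of positive $\mu_0$ measure. Hence $\varepsilon^*\ge c'\varepsilon_k$. $\square$

### 5.6. Proof of Theorem 4

*Part (i).* We first check that the $u_k$ can be chosen to satisfy
$$
u_k\le\frac{k+1}{2(s+\beta)}=2\kappa_1(k+1). \tag{5.12}
$$
For regular $k$ this is equivalent to $(k-1)(k\beta-s)\ge0$, which holds since $s<2\beta$. For other $k$, the inequality $(k-2)(k-3)\ge0$ gives
$$
\frac{k-1}{k\beta}\le\frac{k+1}{6\beta}<\frac{k+1}{2(s+\beta)} .
$$

Since $\nu/n^{\kappa_1}\to\infty$, we can choose $b=o(n^{-1/2})$ with $\nu b^{2\kappa_1}\to\infty$. By (5.12),
$$
\nu^{-(k+1)}b^{-u_k}\le(\nu b^{2\kappa_1})^{-(k+1)}\to0.
$$
Apply Theorem 1 with $A=\max\{1,2(s+\beta)\}$, and average over the latent variables. For each fixed $z$, the error $\hat e_i(z)-e^{\mathrm i\langle X_i,z\rangle}$ has mean $o(n^{-1/2})$ and mean square $o(1)$, uniformly over subjects and configurations.

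We now construct $\Phi_p$. The ball $\{\|x\|_{(s)}\le p\}$ is compact in $C(\mathcal I)$, so its image under $\Phi$ is compact. The functions $\cos\langle x,z\rangle$ and $\sin\langle x,z\rangle$ span an algebra that contains the constants and separates points. A finite-dimensional projection, followed by the Stone–Weierstrass theorem, gives a map $\Psi$ with coordinates in this algebra and within $1/(2p)$ of $\Phi$ on the ball.

Compose $\Psi$ with a polynomial map that is within $1/(2p)$, on the bounded range of $\Psi$, of the radial retraction onto the ball of radius $\sup\|\Phi\|$. The result $\Phi_p$ has the form required in Section 2.4. It is within $1/p$ of $\Phi$ when $\|x\|_{(s)}\le p$, and is bounded everywhere by $1+\sup\|\Phi\|$. By A.1 and Markov's inequality,
$$
t_p^2:=\sup E\|\Phi_p(X_i)-\Phi(X_i)\|^2\to0\qquad(p\to\infty).
$$

For fixed $p$, the error $\widehat\Phi_i-\Phi_p(X_i)$ has mean $o(n^{-1/2})$ and mean square $o(1)$, uniformly. Both properties persist if $p=p(n)$ diverges slowly enough. Put $\Xi_i=\widehat\Phi_i-\Phi(X_i)$, so that $\sup E\|\Xi_i\|^2\to0$, and let $\bar\Xi$ be the difference between the two group averages of the $\Xi_i$. By independence, $E\|\bar\Xi-E\bar\Xi\|^2=o(n^{-1})$. By the Cauchy–Schwarz inequality,
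$$
\|E\bar\Xi\|\le\Big\|\int(\Phi_p-\Phi)\,d(P-Q)\Big\|+o(n^{-1/2})\le2t_pH(P,Q)+o(n^{-1/2}).
$$
Since $|\widehat T^{1/2}-\overline T^{1/2}|\le\|\bar\Xi\|$, this proves (3.1).

The bootstrap version of $\bar\Xi$ has conditional mean zero, and conditional mean square at most $2n^{-1}(m+n)^{-1}\sum_i\|\Xi_i\|^2$. This gives the remaining assertion.

*Part (ii).* Pass to a subsequence along which $\nu\le Cn^{\kappa_k}$. Configurations with $\lceil Cn^{\kappa_k}\rceil$ readings per subject are allowed, and for that number of readings $\varepsilon_k\asymp n^{-1/2}$.

Apply Theorem 2 with $X^0$ equal to a random constant $Z$ having density $2\cos^2(\pi x)$ on $[-1/2,1/2]$. Take $b=cn^{-1/2}$, with $c>0$ so small that the total variation bound is eventually below $1/2$. Form null and alternative configurations as in Section 5.5. All curves have Hölder norm at most 1, so the truncation in $\Phi$ has no effect. The square root of the density of $Z$ is Lipschitz and compactly supported, whence $H(P,Q)\le Cb$.

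Let $W$ be $n^{1/2}$ times the difference between the two group averages of the $Z_i$. It is asymptotically normal, with variance bounded away from zero and infinity. Since $\|\chi\|_\infty\to0$, a statistic satisfying (3.1) would have
$$
(n\widehat T)^{1/2}=|W|+o_p(1)\quad\text{and}\quad(n\widehat T)^{1/2}=|W-c|+o_p(1)
$$
under the null and the alternative, respectively.

For $0<t<c/2$, consider the event $\big|(n\widehat T)^{1/2}-|W|\big|\le t$, which is determined by the data and the $Z_i$. Its null probability tends to one. Its probability under the alternative is at most $\Pr(|W-c/2|\le t)+o(1)$, which is below $1/4$ for small $t$ and large $n$. This contradicts Theorem 2(c). $\square$

## References

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. *Ann. Statist.* **39**, 2330-2355.

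Diggle, P. J., Menezes, R. and Su, T. (2010). Geostatistical inference under preferential sampling. *J. Roy. Statist. Soc. Ser. C* **59**, 191-232.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Oper. Res.* **56**, 607-617.

Hall, P. and Van Keilegom, I. (2007). Two-sample tests in functional data analysis starting from discrete data. *Statist. Sinica* **17**, 1511-1531.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113**, 221-253.

Lin, H., Scharfstein, D. O. and Rosenheck, R. A. (2004). Analysis of longitudinal data with irregular, outcome-dependent follow-up. *J. Roy. Statist. Soc. Ser. B* **66**, 791-813.

Nemirovski, A. (2000). Topics in non-parametric statistics. In *Lectures on Probability Theory and Statistics*, Lecture Notes in Math. **1738**. Springer, Berlin.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

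Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Statist.* **3**, 1305-1321.

Sang, P., Kong, D. and Yang, S. (2022). Functional principal component analysis with informative observation times. arXiv:2203.14760.

Wynne, G. and Duncan, A. B. (2022). A kernel two-sample test for functional data. *J. Mach. Learn. Res.* **23**(73), 1-51.

Xu, G., Zhang, J., Li, Y. and Guan, Y. (2022). Bias-correction and test for mark-point dependence with replicated marked point processes. arXiv:2207.09931.

Zhang, X. and Wang, J.-L. (2016). From sparse to dense functional data and beyond. *Ann. Statist.* **44**, 2281-2321.

Zhou, Y., Yang, J. and Yao, F. (2025). Covariance test for discretely observed functional data: when and how it works? arXiv:2507.04962.

Zhu, C. and Wang, J.-L. (2022). Testing homogeneity: The trouble with sparse functional data. arXiv:2207.00941.
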